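# Public Anchors for Pure Private Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every training example has a public part and a sensitive part, and that only the sensitive part needs pure differential privacy. *Which classes of classifiers can then be learned?* The answer was known at two extremes: it is given by the VC dimension when only labels are sensitive, and by the representation dimension when everything is. We answer the question for every division of the features. A class is learnable exactly when it has a bounded randomized compression scheme that stores only public features and bits. The size of the best scheme, which we call the *anchor dimension*, determines the sample complexity up to a constant factor at constant accuracy and privacy. The same classes are learnable under local, concentrated and Rényi privacy. We also refute the simpler criteria that the two extremes suggest. In particular, we construct a class of Littlestone dimension two that is learnable from a bounded number of examples whenever the distribution of the public features is known, yet is not learnable from any bounded number of examples otherwise.

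## 1 Introduction

In many learning problems only some of a person's attributes are confidential. An advertiser may know which page was shown but have to protect the viewer's purchase history. A lender may see an address but have to protect income. Standard differential privacy [DMNS06] protects the whole record, and under it even thresholds on one real feature cannot be learned. If that feature is public, the obstacle disappears. This raises a basic question: *what can we learn if we only have to protect some of the features?*

Two cases are understood. If only the labels are sensitive, the learnable classes are those of finite VC dimension [BNS16]. If everything is sensitive, they are those of finite representation dimension [BNS19]. Both answers are special cases of each of the following guesses:

- A class is learnable if its VC dimension is finite and it is privately learnable, with a uniform sample bound, once the public feature is fixed.
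- A class is learnable if it is learnable, with a uniform sample bound, once the *distribution* of the public feature is fixed.

We show that both guesses are wrong, and we give the correct criterion.

### 1.1 Our Model and Results

An example consists of a public feature $x$, a sensitive feature $z$ and a label $y$. Classifiers may read both $x$ and $z$. The learner must be differentially private with respect to changes in one pair $(z,y)$.

Our criterion is a compression problem. An encoder holding a labelled sample sends a decoder $D$ bits and at most $D$ of the public features in the sample, which we call *anchors*. Using shared randomness, the decoder must build a classifier that is right on each sample point with probability $2/3$. The least such $D$ is the anchor dimension $\mathrm{ADim}(\mathcal H)$ of the class $\mathcal H$. We prove the following.

1. **A characterization (Sections 3 and 4).** The number of examples needed for error $\alpha$ and privacy $\epsilon\le 1$ lies between $(D-8)/(1000\alpha)$ and $O(D\log^2(1/\alpha)/(\alpha\epsilon))$. Finite anchor dimension also characterizes agnostic learning, and learning under local, concentrated, Rényi and Gaussian privacy.

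2. **Tight bounds for halfspaces (Section 5).** With $r$ public coordinates and $p$ sensitive bits, halfspaces need $\Theta(p(p+r))$ examples at constant accuracy and privacy.

3. **A counterexample to both guesses (Section 6).** Some unlearnable class has Littlestone dimension at most two and is easy to learn under every known distribution of $x$. The cost of learning it on any $m$ values of $x$ can be made to grow arbitrarily slowly with $m$.

4. **Proxies (Section 7).** We characterize when one can privately release stand-ins for the sensitive features that reproduce the error rate of every classifier. This is equivalent to proper private learning.

### 1.2 Related Work

Privacy for a subset of the features has been studied by Shen et al. [SKKM23], Chua et al. [C+24] and Krichene et al. [K+24], who design algorithms for particular model families. Ghazi et al. [G+24] bound the excess risk of convex optimization when the sensitive feature has a finite domain, and Chua et al. [C+26] give tight convex rates under local label privacy. To our knowledge, no earlier work characterizes pure private learnability between the two extremes.

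Label privacy was studied by Chaudhuri and Hsu [CH11] and characterized by Beimel, Nissim and Stemmer [BNS16]. Alon, Bassily and Moran [ABM19] study public *examples*, all of whose features are visible. When nothing is public, the characterization is due to [BNS19]. Feldman and Xiao [FX15] identify it with one-way communication complexity, and Moran, Schefler and Shafer [MSS23] show that several other stability notions define the same classes. Privacy with an additive $\delta$ behaves differently. With nothing public, learnability is then governed by the Littlestone dimension [ABLMM22]; see [MY26, ST26] for recent quantitative bounds. We do not study that relaxation.

Our characterization combines several known techniques. Running a private learner on a dummy data set comes from [BNS19]. The minimax step and the lower bound from mistake trees follow [FX15]; see also [MY16]. Generalization from compression is due to Littlestone and Warmuth [LW86]. Our counterexample builds on the moment-curve incidence graphs of Wenger [Wen91] and on a variant of the usual sketches for small Hamming distance [Yao03]. Hambardzumyan, Hatami and Hatami [HHH22] gave hard communication problems whose small submatrices are all easy. Our example has to remain easy under *every* known public marginal, however large its support.

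## 2 Model and Preliminaries

Let $\mathcal X$ and $\mathcal Z$ be the domains of the public and sensitive features. We take them to be countable to avoid measurability issues. Let $\mathcal H\subseteq\{0,1\}^{\mathcal X\times\mathcal Z}$ be nonempty, and put $d=\max\{1,\mathrm{VCdim}(\mathcal H)\}$. The *slice* at $x$ is the class $\{h(x,\cdot):h\in\mathcal H\}$.

For a distribution $P$ over examples, write $\mathrm{err}_P(g)=\Pr_P[g(x,z)\ne y]$. A distribution or sample is *realizable* if some $h\in\mathcal H$ has zero error on it. An $(\alpha,\beta)$-*learner* receives $n\ge1$ i.i.d. examples from any realizable $P$. With probability at least $1-\beta$, it outputs a classifier of error at most $\alpha$. An *agnostic* learner instead achieves error at most $\inf_{h\in\mathcal H}\mathrm{err}_P(h)+\alpha$ for every $P$. A learner is *proper* if its output always lies in $\mathcal H$.

**Definition 1 (Privacy with Public Features).** Two data sets are *neighbors* if they have the same sequence of public features and differ in at most one pair $(z_i,y_i)$. An algorithm $A$ is $\epsilon$-*private* if, for all neighbors $S,S'$ and all events $E$,
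$$\Pr[A(S)\in E]\le e^\epsilon\Pr[A(S')\in E].$$
It is *KL-private* if, for some finite $\kappa$, all neighbors satisfy $\mathrm{KL}(A(S)\,\|\,A(S'))\le\kappa$. It is *fully* $\epsilon$-private if the displayed inequality also holds when $x_i$ is changed.

Pure, concentrated, Rényi (of order at least one) and Gaussian privacy all imply KL-privacy. Our lower bounds use privacy only through the following observation.

**Claim 1.** Let $A$ be $\epsilon$-private or KL-private. Suppose $S$ and $S'$ have the same public features and differ in at most $j$ examples. Then
$$\Pr[A(S)\in E]\ge 1/2\quad\Longrightarrow\quad\Pr[A(S')\in E]\ge\theta(j),$$
where $\theta(j)>0$ depends only on $j$ and the privacy parameter. For $\epsilon$-privacy we may take $\theta(j)=e^{-\epsilon j}/2$.

*Proof.* For $\epsilon$-privacy, apply the definition $j$ times. If $E$ has probabilities $p$ and $p'$ on two neighbors, data processing gives $\kappa\ge p\ln(1/p')-\ln2$. So for KL-privacy we may take $\theta(0)=1/2$ and $\theta(j+1)=\exp(-(\kappa+\ln 2)/\theta(j))$. ∎

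**Definition 2 (Anchor Dimension).** A *message* of size $D$ consists of a string of $D$ bits and a multiset of at most $D$ elements of $\mathcal X$, called anchors. A *decoder* consists of a random seed $\omega$ and a map $\mathrm{Dec}_\omega$ from messages to classifiers. An *encoder for a sample* $S$ is a randomized map from $\omega$ to a message $M$ whose anchors all occur as public features in $S$.

A decoder is an *anchor scheme* for $\mathcal H$ if every finite realizable sample $S$ has an encoder such that
$$\Pr[\mathrm{Dec}_\omega(M)(x,z)\ne y]\le 1/3\qquad\text{for every }(x,z,y)\in S.$$
We write $\mathrm{ADim}(\mathcal H)$ for the least size $D\ge1$ of an anchor scheme, or $\infty$ if there is none.

If the anchors come from a pool of $m$ positions, the number of messages is at most
$$2^D\binom{m+D}{D}\le\big(2e(1+m/D)\big)^D.\tag{1}$$

Anchors are unordered, but they can still convey an i.i.d. *sequence*. The encoder draws the examples, sorts them by a fixed order on $\mathcal X$, and sends any per-example bits in that order. Both sides then apply a uniformly random permutation read from the seed. The permuted sequence is again i.i.d.

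To build a scheme, it is enough to do well on average.

**Claim 2.** Fix a decoder of size $D$ and $\gamma>0$. Suppose that for every finite realizable $S$ and every distribution $\nu$ on $S$, some encoder for $S$ has expected $\nu$-error at most $1/2-\gamma$. Then $\mathrm{ADim}(\mathcal H)<\infty$. If $\gamma=1/4$, then $\mathrm{ADim}(\mathcal H)\le D$.

*Proof.* Fix $S$ and put $c=1/2-2\gamma/3$. Each encoder has a vector of error probabilities in $[0,1]^S$. These vectors form a convex set, because encoders can be mixed. Suppose this set misses $(-\infty,c)^S$. A separating hyperplane then has a nonnegative normal. Normalizing it gives a distribution $\nu$ under which every encoder has expected error at least $c$, a contradiction. So some encoder errs on each example with probability less than $c$, which equals $1/3$ when $\gamma=1/4$.

For general $\gamma$, take the majority of $T=O(1/\gamma^2)$ independent copies. Merge their anchors, and use $\lceil\log_2T\rceil$ extra bits per anchor to name its copy. ∎

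**Privacy and Learning Theory Basics.** We use two standard results.

**Fact 1 (Exponential Mechanism [MT07]).** Let $\mathcal G$ be a finite set whose elements have scores that change by at most $\Delta$ between neighbors. There is an $\epsilon$-private algorithm whose output has, with probability at least $1-\beta$, a score within $(2\Delta/\epsilon)\ln(|\mathcal G|/\beta)$ of the minimum.

**Fact 2 (VC Bounds; see [AB99]).** For a family of events of VC dimension at most $d$, each of the following holds with probability at least $1-\beta$.

- With $O((d+\log(1/\beta))/\alpha^2)$ samples, every empirical frequency is within $\alpha$ of its probability.
- With $O((d\log(1/\alpha)+\log(1/\beta))/\alpha)$ samples, every event of frequency at most $\alpha$ has probability at most $2\alpha$.

## 3 Learning from Anchors

We first turn an anchor scheme into a private learner. The learner never runs the encoder, which would have to read sensitive features. It decodes every message that the encoder could have sent, and privately selects one of the results.

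> **Algorithm 1: Learning from Anchors**
>
> **Input:** $n$ examples, an anchor scheme, integers $m<n$ and $T$, and a privacy parameter $\epsilon$.
>
> 1. Draw independent seeds $\omega_1,\dots,\omega_T$.
> 2. For every choice of messages $M_1,\dots,M_T$ with anchors among $x_1,\dots,x_m$, add the majority vote of $\mathrm{Dec}_{\omega_1}(M_1),\dots,\mathrm{Dec}_{\omega_T}(M_T)$ to a list $\mathcal G$.
> 3. Let $S$ be the last $n-m$ examples. In the realizable case, give $g\in\mathcal G$ the score $\mathrm{err}_S(g)$. In the agnostic case, give it the score $\min_{h\in\mathcal H}\{\mathrm{err}_S(h)+\Pr_S[g\ne h]\}$.
>
> **Output:** the element of $\mathcal G$ chosen by the exponential mechanism.

The agnostic score is taken from Li, Wang and Ye [LWY24, LWY25]. The following guarantee is proved in Appendix A.

**Theorem 1 (Upper Bound).** Fix $\alpha,\beta\in(0,1/4]$ and $\epsilon\in(0,1]$, and suppose $D=\mathrm{ADim}(\mathcal H)<\infty$. For suitable $m$ and $T$, Algorithm 1 is an $\epsilon$-private $(\alpha,\beta)$-learner with
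$$n=O\!\left(\frac{D\log^2(1/(\alpha\beta))}{\alpha\epsilon}\right).$$
Its agnostic version needs only $O((d+\log(1/\beta))/\alpha^2)$ further examples.

**Remark 1.** Algorithm 1 reads only the public features of its first $m$ examples, and it is fully private for all the others. Our characterization therefore also applies to fully private learning assisted by a public sample in which the sensitive features and labels are missing.

## 4 Anchors from a Private Learner

Conversely, every private learner yields an anchor scheme. The encoder draws a training set and sends its public features and labels. The decoder fills in a dummy sensitive value and runs the learner many times. By Claim 1, one of these runs is likely to succeed, and the encoder sends its index. The details are in Appendix B.

**Theorem 2 (Lower Bound).** Fix $\alpha\le1/20$. Suppose $\mathcal H$ has an $\epsilon$-private or KL-private $(\alpha,1/20)$-learner that uses $n$ examples, and let $j=\lceil400\alpha n\rceil$. Then
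$$\mathrm{ADim}(\mathcal H)\le j+1+\lceil\log_2(3/\theta(j))\rceil .$$
In particular, for $\epsilon$-privacy with $\epsilon\le1$ we have $n\ge(\mathrm{ADim}(\mathcal H)-8)/(1000\alpha)$. These bounds hold even if the learner treats the labels as public.

At $\alpha=\beta=1/20$ and $\epsilon=1$, the sample complexity is therefore $\Theta(\mathrm{ADim}(\mathcal H))$. Learnability itself is insensitive to the choice among the privacy definitions above.

**Theorem 3 (Characterization).** For every class $\mathcal H$, the following are equivalent.

1. $\mathrm{ADim}(\mathcal H)<\infty$.
2. For all $\alpha,\beta,\epsilon$, there is an agnostic learner that accesses each pair $(z_i,y_i)$ only through one bit of $\epsilon$-private randomized response.
3. For all $\alpha,\beta,\epsilon$, there is an $\epsilon$-private agnostic learner.
4. There is a KL-private $(1/20,1/20)$-learner.
5. For some $m$ and some $\gamma>0$, a randomized rule maps $m$ i.i.d. public features to a classifier $g$ with $\mathbb E\,|1-2\,\mathrm{err}_P(g)|\ge\gamma$ for every realizable $P$.

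The proof is also in Appendix B.

## 5 Bounding the Anchor Dimension

A *mistake tree* is a complete binary tree whose internal nodes are labelled by points $(x,z)$. It is *shattered* if every root-to-leaf path is realizable, where the branch taken at a node gives that node's label. The Littlestone dimension is the largest depth of a shattered tree. We call a tree *level-public* if all nodes at the same depth have the same public feature.

**Claim 3.** If $\mathcal H$ shatters a level-public tree of depth $L$, then $\mathrm{ADim}(\mathcal H)\ge L/120$. If $|\mathcal Z|\le2^p$, then $\mathrm{ADim}(\mathcal H)=O((p+1)d)$.

*Proof.* Take a scheme of size $D$, and encode the sample along a uniformly random path $Y\in\{0,1\}^L$. The prefix $Y_{<t}$ determines the $t$-th node. So $Y_t$ can be predicted from $(M,\omega,Y_{<t})$ with error at most $1/3$. The chain rule and Fano's inequality give $I(Y;M\mid\omega)\ge0.08L$ bits. All anchors come from the same $L$ public features, so (1) gives
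$$0.08L\le D\log_2\big(2e(1+L/D)\big).$$
This forces $L\le120D$.

For the second statement, fix $\nu$ and draw $O(d)$ examples from it. Send their public features as anchors and the rest as bits. The decoder returns a consistent member of $\mathcal H$. By Fact 2 its expected error is at most $1/4$, so Claim 2 applies. ∎

A shattered set gives a level-public tree. Hence $d=O(\mathrm{ADim}(\mathcal H))$ always, and the two have the same order when $|\mathcal Z|=1$.

**Theorem 4 (Halfspaces).** Fix $r,p\ge1$. Let $\mathcal H$ be the halfspaces over public features $x\in\mathbb Q^r$ and sensitive features $z\in\{0,1\}^p$. The sample complexity of $1$-private $(1/20,1/20)$-learning is $\Theta(p(p+r))$.

*Proof.* By Theorems 1 and 2 it suffices to bound the anchor dimension. The upper bound follows from Claim 3, since $d\le r+p+1$.

For the lower bound, read $z$ as a binary integer. On the slices at the standard basis vectors $e_1,\dots,e_r$, halfspaces realize $r$ independently chosen thresholds on $z$. Binary search for each threshold in turn gives a level-public tree of depth $rp$. Within the slice $x=0$, we can let $\lfloor p/2\rfloor$ of the sensitive bits play the role of $x$. This gives a tree of depth $\lfloor p/2\rfloor\lceil p/2\rceil$. Apply Claim 3 to the deeper tree. ∎

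## 6 Easy Slices and Known Marginals Do Not Suffice

We now refute both guesses from the introduction with a single class.

**Theorem 5 (Separation).** Fix any nondecreasing unbounded function $\varphi:\mathbb N\to[1,\infty)$. There is a class $\mathcal H^*$ with the following properties, for all $\alpha\le1/4$ and $\epsilon\le1$. All implied constants are absolute.

1. Its Littlestone dimension, and hence its VC dimension, is at most two. Every function in every slice equals one on at most one point.
2. Its restriction to any $m$ values of the public feature has a fully $\epsilon$-private $(\alpha,1/20)$-learner that uses $O(\varphi(m)\log(1/\alpha)/(\alpha\epsilon))$ examples.
3. For every distribution $\mu$ on $\mathcal X$, the realizable distributions with public marginal $\mu$ have a fully $\epsilon$-private $(\alpha,1/20)$-learner that uses $O(\log(1/\alpha)/(\alpha^2\epsilon))$ examples.
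4. $\mathrm{ADim}(\mathcal H^*)=\infty$. Thus $\mathcal H^*$ has no KL-private $(1/20,1/20)$-learner.

**Specifying the Class.** For each integer $B\ge9$ we build a finite class $\mathcal H_B$. Choose $k=k_B\ge B$ with $\varphi(k)\ge B2^{B+1}$. Put $N=(k+1)2^B$, and let $\mathbb F$ be a prime field of size $q>BN$. Choose disjoint sets $T_1,\dots,T_B\subseteq\mathbb F\setminus\{0\}$ of $N$ *slopes* each. We call the indices $b\in[B]$ *blocks*.

Let $V=\mathbb F^k\times(\mathbb F^2)^B$, and write its elements as $a=(a_0;a_1,\dots,a_B)$. For $t\in T_b$, define $v_t\in V$ by
$$(v_t)_0=(t^2,t^3,\dots,t^{k+1}),\qquad (v_t)_b=(1,t),$$
with all other components zero. Any $k$ of these vectors are linearly independent, by the Vandermonde determinant.

A sensitive feature is a line $z=c+\mathbb Fv_t$ in $V$. A public feature is a pair $(b,\ell)$, where $\ell$ is a line in $\mathbb F^2$ with slope in $T_b$. For $t\in T_b$, the *shadow* of $z$ is its projection to the $b$-th plane:
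$$\mathrm{sh}(z)=\big(b,\;c_b+\mathbb F(1,t)\big).$$
The class $\mathcal H_B$ consists of the functions
$$h_a(x,z)=\mathbb 1[\,x=\mathrm{sh}(z)\text{ and }a\in z\,],\qquad a\in V.$$
Finally, $\mathcal H^*$ is the union of the classes $\mathcal H_B$, placed on disjoint domains and extended by zero.

**Why the Marginal Helps.** A learner that knows $\mu$ can draw a few shadows from every block. Suppose a new example is positive, and one of the shadows drawn from its block passes through $a_b$. There are two cases.

- If the new shadow was itself drawn, its slope lies in a known set of $O(k)$ slopes. Linear independence then gives a short sketch of $a$ that tests incidence.
- Otherwise the two shadows intersect in $a_b$. This leaves only a few candidates for $a$ on the sensitive line, and a short hash of $a$ tests them.

A learner with far fewer than $B$ examples sees nothing from most blocks. On those blocks, a Fourier argument shows that any fixed classifier is useless for all but an exponentially small fraction of the targets. The full proof is in Appendix C.

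**Remark 2.** Appendix C also shows that $\mathcal H_B$ is learnable from $O(B+1/\epsilon)$ examples at constant accuracy, although $\mathrm{ADim}(\mathcal H_B)=\Theta(B)$. The lower bound of Theorem 2 therefore cannot be multiplied by $1/\epsilon$. That factor is nevertheless necessary in Theorem 1, already when $|\mathcal X|=1$ [BNS19].

## 7 Proxies for the Sensitive Features

A data curator may prefer to publish substitutes for the sensitive features and let others train on them. As with the multiaccurate proxies of Diana et al. [D+22], we do not ask the substitutes to predict the true values. They need only give the right statistics on each classifier's error region.

**Definition 3 (Proxy Release).** An $\alpha$-*proxy release* receives $n$ i.i.d. examples from an arbitrary $P$, and outputs $(\hat z_i,\hat y_i)_{i\le m}$ for some $m\le n$. With probability at least $19/20$, these must satisfy
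$$\sup_{h\in\mathcal H}\left|\frac1m\sum_{i\le m}\mathbb 1[h(x_i,\hat z_i)\ne\hat y_i]-\mathrm{err}_P(h)\right|\le\alpha .$$

Say that $z$ and $z'$ are *equivalent at* $x$ if $h(x,z)=h(x,z')$ for all $h\in\mathcal H$. Let $K$ be the supremum over $x$ of the number of equivalence classes. For proxies, in contrast to Theorem 5, the VC dimension and the slices decide the question.

**Theorem 6 (Private Proxies).** The following are equivalent.

1. Both $d$ and $K$ are finite.
2. For all $\alpha,\epsilon\in(0,1]$, there is an $\epsilon$-private $\alpha$-proxy release.
3. There is a proper $1$-private $(1/20,1/20)$-learner.

When they hold, $O(d\log(2K)/(\alpha^3\epsilon))$ examples suffice for the release.

The proof is in Appendix D. The condition is strictly stronger than learnability, since point functions on an infinite sensitive domain are privately learnable [BNS19] and have $K=\infty$.

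## 8 Conclusion and Discussion

Pure private learning with public features is equivalent to compressing samples into a few public features and a few bits. Like the representation dimension, the anchor dimension is defined by the existence of a scheme, and it may be hard to compute. Theorem 5 shows that it cannot be replaced by uniform bounds on the slices or on learning with a known marginal.

Our results have two limitations. The algorithms enumerate exponentially large lists, so we make no claim of computational efficiency. Also, our bounds leave a factor of $\log^2(1/\alpha)$ open at constant $\epsilon$. For small $\epsilon$, Remark 2 shows that the anchor dimension alone does not determine the sample complexity.

## A Missing Material Section 3

We first show that the list contains a good classifier, and then that a good one is selected.

**Lemma 1 (Public List).** Fix $\alpha,\beta\in(0,1/4]$ and put $\Lambda=\ln(1/(\alpha\beta))$. Given a scheme of size $D$, there are $T=O(\Lambda)$ and $m=O(D\Lambda^2/\alpha)$ for which the list in Algorithm 1 satisfies $\ln|\mathcal G|=O(D\Lambda^2)$ and the following holds. For every $P$ and every $h\in\mathcal H$, with probability at least $1-\beta$ some $g\in\mathcal G$ has $\Pr_P[g\ne h]\le\alpha$.

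*Proof.* Let $T$ be the least odd integer above $18\ln(8/(\alpha\beta))$. Let $m=\lceil CD\Lambda^2/\alpha\rceil$ for a large constant $C$. Describe each element of the list by its bits and by the positions of its anchors in $[m]$. By (1), the logarithm of the number of descriptions is at most
$$DT\ln\big(2e(1+m/D)\big)=O\big(D\Lambda(\Lambda+\ln C)\big).\tag{2}$$

For the analysis, label the first $m$ points $(x_i,z_i)$ by $h$. Run the encoder for this sample independently with each seed. By Hoeffding's inequality, the majority errs on a given sample point with probability at most $e^{-T/18}\le\alpha\beta/8$. By Markov's inequality, with probability at least $1-\beta/2$ some element of $\mathcal G$ makes at most $\alpha m/4$ mistakes on the sample.

Now fix the seeds and one description. Condition on the at most $DT\le m/4$ examples that it refers to. This fixes a classifier $g$, and the other examples remain i.i.d. If $\Pr_P[g\ne h]>\alpha$, the number of mistakes on them is binomial with mean above $3\alpha m/4$. By the Chernoff bound, it is at most $\alpha m/4$ with probability at most $e^{-\alpha m/6}$. For large $C$, (2) shows that the sum of these probabilities over all descriptions is at most $\beta/2$. ∎

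**Lemma 2 (Selection).** Fix a finite list $\mathcal G$ and $\epsilon\le1$. Put $\mathrm{opt}=\inf_{h\in\mathcal H}\mathrm{err}_P(h)$. The selection step of Algorithm 1 is fully $\epsilon$-private, and each of the following holds with probability at least $1-\beta$.

(a) If some $g^*\in\mathcal G$ has error at most $\alpha$, the realizable version achieves error at most $6\alpha$ from $O(\log(|\mathcal G|/\beta)/(\alpha\epsilon))$ examples.

(b) Suppose $g^*\in\mathcal G$ and $h^*\in\mathcal H$ satisfy $\Pr_P[g^*\ne h^*]\le\alpha$ and $\mathrm{err}_P(h^*)\le\mathrm{opt}+\alpha$. With $O((d+\log(1/\beta))/\alpha^2)$ further examples, the agnostic version achieves error at most $\mathrm{opt}+18\alpha$.

*Proof.* Replacing one example changes either score by at most $2/|S|$. Fact 1 gives privacy, and shows that the output $g$ has a score within $\alpha$ of the minimum except with probability $\beta/4$.

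For (a), Chernoff bounds show that $\mathrm{err}_S(g^*)\le2\alpha$, and that every list element with error above $6\alpha$ has empirical error above $3\alpha$, except with probability $\beta/2$. The claim follows.

For (b), each of the following fails with probability at most $\beta/4$:

- Every $h\in\mathcal H$ has $|\mathrm{err}_S(h)-\mathrm{err}_P(h)|\le\alpha$.
- $\Pr_S[g^*\ne h^*]\le2\alpha$.
- For all $g'\in\mathcal G$ and $h\in\mathcal H$, if $\Pr_S[g'\ne h]\le6\alpha$ then $\Pr_P[g'\ne h]\le12\alpha$.

The last item follows from Fact 2 and a union bound over $g'$, since for fixed $g'$ the events $\{g'\ne h\}$ have VC dimension at most $d$.

On these events, $g^*$ has score at most $\mathrm{opt}+4\alpha$. So some $h\in\mathcal H$ satisfies
$$\mathrm{err}_S(h)+\Pr_S[g\ne h]\le\mathrm{opt}+5\alpha.$$
This gives $\mathrm{err}_P(h)\le\mathrm{opt}+6\alpha$. Since $\mathrm{err}_S(h)\ge\mathrm{opt}-\alpha$, it also gives $\Pr_S[g\ne h]\le6\alpha$. Hence $\mathrm{err}_P(g)\le\mathrm{opt}+18\alpha$. ∎

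*Proof of Theorem 1.* The list depends only on public features and seeds, and it is independent of the last $n-m$ examples. Apply Lemmas 1 and 2 with parameters $\alpha/18$ and $\beta/2$. In Lemma 1, take $h$ to be the target in the realizable case, and a member of $\mathcal H$ with error at most $\mathrm{opt}+\alpha/18$ in the agnostic case. ∎

## B Missing Material Section 4

*Proof of Theorem 2.* Let $A$ be the learner. Fix any point $(x_\circ,z_\circ)$, and put $\tau=20\alpha$ and $r=\lceil\log_2(3/\theta(j))\rceil$.

**The decoder.** The seed has three parts:

- a set $I\subseteq[n]$ containing each position independently with probability $\tau$;
- a random permutation, used to order the anchors as in Section 2;
- $2^r$ independent coin sequences for $A$.

If $|I|\le j$, a message specifies pairs $(x_i,y_i)_{i\in I}$, a label $y_\circ$, and an index in $[2^r]$. This takes at most $j$ anchors and $j+1+r$ bits. The decoder forms the data set $S'$ that has $(x_i,z_\circ,y_i)$ in each position $i\in I$ and $(x_\circ,z_\circ,y_\circ)$ elsewhere. It outputs $A(S')$, run with the indexed coins. If $|I|>j$ or the message is malformed, it outputs the zero function.

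**The encoder.** Fix a finite sample $S$ consistent with $h\in\mathcal H$, and a distribution $\nu$ on $S$. Call a classifier *good* if its $\nu$-error is at most $1/20$. Set $y_\circ=h(x_\circ,z_\circ)$.

The encoder builds a data set $\tilde S$ with independent draws from $\nu$ in the positions of $I$, and $(x_\circ,z_\circ,y_\circ)$ elsewhere. It sends the public features and labels in $I$, the label $y_\circ$, and the index of a good run on $S'$. If $|I|>j$ or no run is good, it sends an arbitrary message with no anchors.

**Analysis.** The data set $\tilde S$ is an i.i.d. sample from the realizable distribution
$$P=\tau\nu+(1-\tau)\delta_{(x_\circ,z_\circ,y_\circ)}.$$
A classifier with $P$-error at most $\alpha$ is good. The encoder can fail in three ways.

1. We may have $|I|>j$. Since $j\ge20\tau n$, this has probability at most $1/20$.
2. Given $\tilde S$, the output $A(\tilde S)$ may be good with probability less than $1/2$. By Markov's inequality, this has probability at most $1/10$.
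3. Otherwise, $S'$ differs from $\tilde S$ only in at most $j$ sensitive features. By Claim 1, each run on $S'$ is independently good with probability at least $\theta(j)$. All $2^r$ runs fail with probability at most $e^{-3}<1/20$.

The expected $\nu$-error is therefore at most $1/20+1/10+1/20+1/20=1/4$. The decoder does not depend on $S$ or $\nu$, so Claim 2 gives $\mathrm{ADim}(\mathcal H)\le j+1+r$. The data sets $S'$ and $\tilde S$ have the same labels, so label privacy was not used.

For $\epsilon\le1$ we have $r\le\log_2(6e^j)+1$, and hence $j+1+r\le1000\alpha n+8$. ∎

*Proof of Theorem 3.* (1 ⇒ 2) Form the list of Lemma 1, which with high probability contains a classifier close to a nearly optimal $h\in\mathcal H$. Assign each $g\in\mathcal G$ its own group of $O(\log(|\mathcal G|/\beta)/(\alpha\epsilon)^2)$ fresh examples, where we may assume $\epsilon\le1$. Each example reports $\mathbb 1[g(x,z)\ne y]$ by randomized response. By Hoeffding's inequality, these reports estimate all the errors to within $\alpha$. Output the classifier with the smallest estimate, and rescale $\alpha$ and $\beta$.

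(2 ⇒ 3 ⇒ 4) These are immediate. (4 ⇒ 1) This is Theorem 2.

(1 ⇒ 5) Output a uniformly random element of the list of Lemma 1 with $\alpha=\beta=1/4$. If $G$ is the bound on the size of that list, we may take $\gamma=3/(8G)$.

(5 ⇒ 1) Put the rule's coins in the seed. Given $\nu$, the encoder sends $m$ i.i.d. public features, and one bit that says whether to complement the rule's output. The expected $\nu$-error is at most $(1-\gamma)/2$, so Claim 2 applies. ∎

## C Missing Material Section 6

### C.1 The Lower Bound

**Lemma 3.** Every $1$-private $(1/20,1/20)$-learner for $\mathcal H_B$ uses more than $B/4$ examples.

*Proof.* Let $V_0=\mathbb F^k\times\{0\}\subseteq V$. For $a\in V$, define a distribution $P_a$ as follows. Independently draw a uniform slope $t\in\bigcup_bT_b$, a fair bit $y$, and a uniform nonzero $u\in V_0$. Set
$$z=\begin{cases}a+\mathbb Fv_t&\text{if }y=1,\\ a+u+\mathbb Fv_t&\text{if }y=0,\end{cases}\qquad x=\mathrm{sh}(z).$$
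Since $V_0\cap\mathbb Fv_t=\{0\}$, the function $h_a$ realizes $P_a$. For $t\in T_b$, the public feature $x$ depends only on $t$ and $a_b$.

Suppose a learner $A$ uses $n\le B/4$ examples. Draw $a$ uniformly and draw $S\sim P_a^n$. Replace every sensitive feature in $S$ by a fixed dummy value, and let $g$ be the output of $A$ on the result. With probability at least $9/10$ over $(a,S)$, the learner succeeds on $S$ itself with probability at least $1/2$. So Claim 1 gives
$$\Pr[\mathrm{err}_{P_a}(g)\le1/20]\ge\tfrac{9}{20}\,e^{-B/4}.\tag{3}$$

We now bound this probability from above. Let $J$ be the set of blocks that occur in $S$, so that $|J|\le B/4$. Condition on the slopes and labels in $S$, on $(a_b)_{b\in J}$, and on the learner's coins. Then $g$ is fixed, and $a$ is uniform on a coset of
$$V'=\{a'\in V:a'_b=0\text{ for all }b\in J\}.$$

On this coset, define $G_t(a)=g(\mathrm{sh}(z),z)$ with $z=a+\mathbb Fv_t$. Let $\Pi$ denote averaging over translations by $V_0$. Then
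$$1-2\,\mathrm{err}_{P_a}(g)=\mathbb E_t\big[G_t(a)-\mathbb E_uG_t(a+u)\big],$$
and
$$G_t(a)-\mathbb E_uG_t(a+u)=\frac{(G_t-\Pi G_t)(a)}{1-q^{-k}}.$$
For $b\notin J$, put $\Delta_b=\frac1N\sum_{t\in T_b}(G_t-\Pi G_t)$, and let $\Delta=\frac1B\sum_{b\notin J}\Delta_b$. The blocks in $J$ contribute at most $1/4$ to the expectation over $t$. Hence
$$1-2\,\mathrm{err}_{P_a}(g)\le\tfrac14+2|\Delta(a)|.\tag{4}$$

Fix $b\notin J$, identify the coset with $V'$, and take Fourier transforms with respect to the uniform probability measure. For $t\in T_b$ we have $v_t\in V'$, and $G_t$ is invariant under translation by $\mathbb Fv_t$. So $\widehat G_t(\xi)=0$ unless $\langle\xi,v_t\rangle=0$. Subtracting $\Pi G_t$ removes exactly the frequencies with $\xi_0=0$.

If $\xi_0\ne0$, then
$$\langle\xi,v_t\rangle=\xi_{b,1}+\xi_{b,2}\,t+\sum_{i=1}^k\xi_{0,i}\,t^{i+1}$$
is a nonzero polynomial in $t$ of degree at most $k+1$. So at most $k+1$ slopes contribute to any one frequency of $\Delta_b$. By the Cauchy–Schwarz inequality and Parseval's identity,
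$$\mathbb E\,\Delta_b^2\le\frac{k+1}{N^2}\sum_{t\in T_b}\sum_\xi|\widehat G_t(\xi)|^2\le\frac{k+1}{N}=2^{-B}.$$
The triangle inequality now gives $\mathbb E\,\Delta^2\le2^{-B}$.

By (4), error at most $1/20$ requires $|\Delta(a)|\ge1/4$. By Markov's inequality, this has probability at most $16\cdot2^{-B}$ under every conditioning. That contradicts (3) for $B\ge9$. ∎

### C.2 Sketching Incidences

**Lemma 4.** Fix an integer $s\ge1$ and $\eta\in(0,1/2]$. In each $\mathcal H_B$, mark at most $sk_B$ slopes. There are a sketch of $O(s\log(1/\eta))$ bits for each $h\in\mathcal H^*$ and a test, sharing a random seed, with the following property. Given the sketch of $h$ and any $(x,z)$ such that $x$ has a marked slope, the test always accepts if $h(x,z)=1$. It accepts with probability at most $\eta$ if $h(x,z)=0$.

*Proof.* The test rejects whenever $x\ne\mathrm{sh}(z)$. The sketch of $h_a\in\mathcal H_B$ includes a random hash of $B$ with $\lceil\log_2(1/\eta)\rceil$ bits. Checking this hash rejects a point in the domain of any other $\mathcal H_{B'}$ with probability at least $1-\eta$. It remains to handle points in the domain of $\mathcal H_B$.

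Split the marked slopes into at most $s$ groups of size at most $k$. For each group, extend its vectors $v_t$ to a basis of $V$. Choose a uniformly random subset $I$ of this basis and a uniformly random function $f:\mathbb F^I\to\{0,1\}$. The sketch contains the bit $f(a_I)$, where $a_I$ lists the coordinates of $a$ indexed by $I$.

Given $z=c+\mathbb Fv_t$ with $t$ in this group, reject if $v_t\notin I$ and $f(c_I)\ne f(a_I)$. When $v_t\notin I$, the vector $c_I$ is the same for all points of $z$. So a line through $a$ is never rejected.

If $a\notin z$, then $a$ and $c$ differ in some coordinate other than that of $v_t$. With probability $1/4$, that coordinate is in $I$ and $v_t$ is not. In that case the two bits differ with probability $1/2$. Repeating independently $\lceil8\ln(1/\eta)\rceil$ times reduces the acceptance probability to at most $\eta$. ∎

### C.3 Proof of Theorem 5

**Item 1.** A point $a$ lies on only one line of each slope, which proves the statement about slices. Two distinct lines share at most one point, so two distinct positive examples identify the target. An online learner that predicts zero on new points until it has seen two positives therefore makes at most two mistakes. So the Littlestone dimension is at most two.

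**Item 2.** Mark the slopes of the $m$ given public features. If $m\le k_B$, at most $k_B$ slopes of $\mathcal H_B$ are marked. Otherwise their number is at most
$$BN\le k_B\,B2^{B+1}\le k_B\,\varphi(m).$$
Apply Lemma 4 with $s=\lceil\varphi(m)\rceil$ and $\eta=\alpha/240$.

For a fixed seed, every possible sketch defines a classifier. This gives a list that does not depend on the data, of log-size $O(\varphi(m)\log(1/\alpha))$. The classifier defined by the target's sketch has expected error at most $\eta$. So its error is at most $\alpha/6$ with probability at least $39/40$. Apply Lemma 2(a) with accuracy parameter $\alpha/6$ and $\beta=1/40$.

**Item 3.** Put $s=\lceil720/\alpha\rceil$. For every block $b$ of every $\mathcal H_B$ that has positive $\mu$-mass, draw $s$ independent lines from the conditional distribution $\mu_b$ of $\mu$ on that block. Mark their slopes. In $\mathcal H_B$ this marks at most $sB\le sk_B$ slopes.

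The message for $h_a$ consists of its sketch from Lemma 4 with $\eta=1/s$, and a random hash of $h_a$ with $\lceil2\log_2s\rceil$ bits. Its length is $O(s\log s)$. Given a message, classify a point $(x,z)$ with $x=(b,\ell)$ by the first rule that applies.

1. If $x\ne\mathrm{sh}(z)$, output zero.
2. If $\ell$ is one of the lines drawn in its block, use the test of Lemma 4.
3. Otherwise, intersect $\ell$ with each line drawn in its block. This gives at most $s$ points, each of which is the projection of exactly one $a'\in z$. Output one if the hash of some such $h_{a'}$ matches the message, and output zero otherwise.

Consider the message of the target $h_a$. A fixed negative example is accepted with probability at most $1/s$. Under rule 2 this is Lemma 4. Under rule 3 it follows from a union bound, since every candidate differs from the target.

A positive example has $a_b\in\ell$. It is accepted whenever some line drawn in its block passes through $a_b$. Indeed, rule 2 always accepts it, and under rule 3 the point $a$ is among the candidates. Let $p_b$ be the $\mu_b$-probability that a line passes through $a_b$. Summing over the blocks of the target's class, the probability of a false rejection is at most
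$$\sum_b\mu(b)\,p_b(1-p_b)^s\le1/s.$$

The expected error is thus at most $2/s\le\alpha/240$. As in Item 2, apply Lemma 2(a) to the list of classifiers defined by all possible messages. This list depends on $\mu$ but not on the data, and its log-size is $O(\log(1/\alpha)/\alpha)$.

**Item 4.** A learner for $\mathcal H^*$ also learns every $\mathcal H_B$. By Lemma 3, no finite sample size suffices for a $1$-private $(1/20,1/20)$-learner. Theorem 1 gives $\mathrm{ADim}(\mathcal H^*)=\infty$, and Theorem 3 rules out KL-private learners. ∎

*Proof of Remark 2.* To learn $\mathcal H_B$ without knowing $\mu$, read the public features of $Bs^2$ examples. In each block that contains at least $s$ of them, use the first $s$ as the drawn lines in Item 3. Conditional on the blocks of all these examples, those lines are independent draws from $\mu_b$.

Among these examples and one fresh example, at most $Bs$ lie in blocks that contain at most $s$ examples. By exchangeability, the fresh example falls in a block with no drawn lines with probability at most $Bs/(Bs^2+1)\le1/s$. The expected error is now at most $3/s\le\alpha/240$, and we apply Lemma 2(a) to further examples.

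At constant accuracy this uses $O(B+1/\epsilon)$ examples in total. Together with Lemma 3 and Theorems 1 and 2, it gives $\mathrm{ADim}(\mathcal H_B)=\Theta(B)$. ∎

## D Missing Material Section 7

*Proof of Theorem 6.* (1 ⇒ 2) We select a small synthetic data set with the exponential mechanism, as in [BLR13]. Take $m=O(d/\alpha^2)$ and $n\ge m$. By Fact 2, with probability at least $39/40$, both the first $m$ examples and the whole sample estimate every error rate in $\mathcal H$ to within $\alpha/4$.

For each $i\le m$, fix a representative of each equivalence class at $x_i$. Choosing a representative and a label for each $i$ gives at most $(2K)^m$ candidates. This set depends only on public features. Score a candidate by the largest difference, over $h\in\mathcal H$, between the error of $h$ on the candidate and its error on the whole sample. The score changes by at most $1/n$ between neighbors.

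The candidate that represents the true first $m$ examples has score at most $\alpha/2$. By Fact 1, with $n=O(m\log(2K)/(\alpha\epsilon))$ we find a candidate of score at most $3\alpha/4$ with probability at least $39/40$. This candidate satisfies Definition 3.

(2 ⇒ 3) Minimize the error over $\mathcal H$ on a $(1/40)$-proxy release.

(3 ⇒ 1) Learnability implies $d<\infty$. Let the proper learner use $n$ examples. Fix $x$, and let $Q$ be the distribution of its output on $n$ copies of one fixed example with public feature $x$.

Suppose $z$ and $z'$ are inequivalent at $x$. Label $(x,z)$ and $(x,z')$ by a member of $\mathcal H$ that separates them, and take the uniform distribution on these two examples. Any classifier with error at most $1/20$ separates them. So on some data set whose public features all equal $x$, the learner separates them with probability at least $1/2$. By Claim 1, a draw from $Q$ separates them with probability at least $\theta=e^{-n}/2$.

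Now take any $K'\ge2$ pairwise inequivalent values. By a union bound, $t=\lceil2\ln K'/\theta\rceil$ draws from $Q$ separate all pairs with positive probability. These draws lie in $\mathcal H$, whose dual VC dimension is less than $2^{d+1}$ [Ass83]. Sauer's lemma for the dual class gives
$$K'\le(t+1)^{2^{d+1}}.$$
The right side is polylogarithmic in $K'$. So $K'$ is bounded by a function of $n$ and $d$ that does not depend on $x$. ∎
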